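# Sparse Power Factorization: Nearly matching bounds for the thresholding initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Power Factorization (SPF) recovers a rank-one matrix with sparse factors from Gaussian measurements. Geppert, Krahmer and Stöger bounded the number of measurements it needs, after the thresholding initialization, in terms of the peakiness of the factors. We determine how far their uniform guarantee can be improved when both factors are $s$-sparse vectors in $\mathbb C^n$. We give a new sufficient condition relating peakiness, noise level and number of measurements. When $n$ exceeds a large fixed power of $s$, the peakiness parameters are at most $1/2$, and there are at least $2s$ measurements, this condition is necessary for fast convergence, up to a power of $\log n$. If it is violated by such a factor, then with high probability the iterates stay orthogonal to some admissible signal for a polynomial number of steps. The lower bound concerns this algorithm only and uses no hardness assumption.

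## 1 Introduction

In a bilinear inverse problem one observes linear measurements of a matrix $uv^*$ and wishes to find both factors. If $u,v\in\mathbb C^n$ are $s$-sparse, about $s\log n$ Gaussian measurements determine the matrix. The standard convex relaxations need many more [10], which has directed attention to nonconvex methods.

Lee, Wu and Bresler [8] proposed *Sparse Power Factorization* (SPF), an alternating method started from a thresholding initialization. They proved that it works at a nearly optimal rate if each factor has one dominant entry. Geppert, Krahmer and Stöger [7] turned this into a trade-off. Suppose that $k$ entries of $u$ carry a fraction $\xi$ of its norm, and one entry of $v$ carries a fraction $\mu$ of its norm. Then it suffices to oversample by the factor
$$\max\{\xi^{-4}\mu^{-4},\ k\xi^{-2}\}.$$
They also asked for a better dependence on the noise.

In this paper we find the correct trade-off for the same algorithm and the same signal class. Without noise, it suffices to oversample by
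$$\kappa=\min\Big\{\frac{\sqrt k}{\xi^2\mu^2},\ \frac{k+\mu^{-2}}{\xi^2},\ \frac{k+\sqrt s}{\xi^2},\ \frac{\sqrt s}{\mu^2},\ s\Big\}.\tag{1.1}$$
Each of the five terms is the smallest, by a power of $s$, for some parameters. We also prove a version for adversarial noise.

Our main contribution is a converse. For $\xi,\mu\le1/2$ and $n$ larger than a fixed power of $s$, both bounds are optimal up to logarithmic factors. The guarantee in [7] holds for all signals simultaneously, so a counterexample may depend on the measurement operator. We use the small entries of $u$, and the noise if any is allowed, to conceal the large entries from the initialization. We then show that polynomially many subsequent steps do not repair the mistake.

Sections 2 and 3 recall the algorithm and the known results. Our theorems are stated in Section 4 and proved in Section 5.

### Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$, and $\hat x=x/\|x\|$ for a vector $x$. The Euclidean norm of the $k$ largest entries of $x$ in modulus is $\|x\|_{[k]}$. Restrictions are written $x_I$ and $Z_{I,J}$. The $i$th row of $Z$ is $Z_{i,:}$, and $Z_{i,>s}$ is that row without its first $s$ entries. A standard Gaussian array has independent $\mathcal{CN}(0,1)$ entries. The letters $c,C$ denote positive absolute constants, which may change from line to line.

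## 2 Sparse Power Factorization: Algorithm and Initialization

### 2.1 Problem formulation

The Gaussian operator $\mathcal A\colon\mathbb C^{n\times n}\to\mathbb C^m$ and its adjoint are
$$\mathcal A(X)=\sum_{i,j}X_{ij}a_{ij},\qquad \mathcal A^*(y)_{ij}=a_{ij}^*y,$$
with independent vectors $a_{ij}\sim\mathcal{CN}(0,\mathrm{Id}/m)$. Rows, columns and entries of $\mathcal A$ refer to the array $(a_{ij})$. We observe $b=\mathcal A(uv^*)+z$.

Fix $1\le k\le s<n$, $\xi,\mu\in(0,1]$ and $\nu\ge0$. A triple $(u,v,z)$ is *admissible* if $u$ and $v$ are nonzero and $s$-sparse, and
$$\|u\|_{[k]}\ge\xi\|u\|,\qquad\|v\|_\infty\ge\mu\|v\|,\qquad\|z\|\le\nu\|\mathcal A(uv^*)\|.$$
The first two conditions are automatic for $\xi=\sqrt{k/s}$ and $\mu=s^{-1/2}$, so smaller values give nothing new.

### 2.2 Sparse Power Factorization

Hard Thresholding Pursuit, $\mathrm{HTP}(A,b)$, starts from $x=0$. In one *pass* it computes the residual $r=b-Ax$, selects the $s$ largest entries of $x+A^*r$ in modulus, and replaces $x$ by the minimum-norm least squares solution on the selected indices. It makes a prescribed number of passes, stopping early if $r=0$.

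Define matrices $F(y)$ and $G(x)$ by $\mathcal A(xy^*)=F(y)x=\overline{G(x)y}$.

**Algorithm 2.1** (SPF [8]). Given $v_0$, compute for $t=1,2,\dots$
$$u_t=\mathrm{HTP}(F(\hat v_{t-1}),b),\qquad v_t=\mathrm{HTP}(G(\hat u_t),\bar b),\qquad X_t=\hat u_tv_t^*.$$

Ties are broken by a fixed ordering of the indices. If a zero vector has to be normalized, all further iterates are zero. In the positive results, each call of HTP makes the $O(s)$ passes required in [8]. In the lower bound the number of passes per call is arbitrary.

### 2.3 Initialization

Put $Y=\sqrt m\,\mathcal A^*(\hat b)$, and call $\|Y_{i,:}\|_{[s]}$ the *score* of row $i$.

**Algorithm 2.2** (thresholding initialization [8]).

1. Let $\widehat J_1$ consist of the $s$ rows with the largest scores.
2. Let $\widehat J_2$ consist of the $s$ columns $j$ with the largest norms $\|Y_{\widehat J_1,j}\|$.
3. Return a leading right singular vector $v_0$ of $Y_{\widehat J_1,\widehat J_2}$, padded with zeros.

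From now on, SPF is started in this way unless stated otherwise.

## 3 Previous results

We say that SPF *recovers* $(u,v,z)$ if, for every $\varepsilon\in(0,1/2)$,
$$\|X_t-uv^*\|_F\le(8.3\,\nu+\varepsilon)\|uv^*\|_F\quad\text{for all }t\gtrsim\log(1/\varepsilon).$$
For factors of equal dimension and sparsity, the main result of [7] is the following.

**Theorem 3.1** ([7, Theorem 4.1]). *Let $\kappa_0=\max\{\xi^{-4}\mu^{-4},k\xi^{-2}\}$. If $m\ge C\kappa_0s\log(en/s)$ and $\nu\le c\kappa_0^{-1/2}$, then with high probability SPF recovers every admissible triple.*

Later work changes the algorithm or the model. The closest is due to Cosse [5], who studies the symmetric real problem for a fixed signal. With a different initialization he obtains recovery from about $\max\{s\mu^{-2},\mu^{-4}\}$ measurements, and he proves an overlap gap property for flat signals. Guarantees that depend on peakiness are also known for sparse phase retrieval [3] and sparse PCA [14]. A Riemannian alternative to SPF is analysed locally in [6].

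In linear compressed sensing, signals adapted to the matrix are known to defeat greedy methods [11] and to make variable selection harder [4]. We are not aware of a lower bound in terms of peakiness for Algorithms 2.1 and 2.2.

## 4 Main Result

Set
$$\delta=\sqrt{\frac{s\log(mn)}m},\qquad\eta=\delta+\nu.$$
Success and failure are governed by
$$\Psi=\min\Big\{\frac{\sqrt k\,\delta\eta+\eta^2}{\xi^2\mu^2},\ \ \frac{k\delta^2+\mu^{-2}\eta^2}{\xi^2},\ \ \frac{k\delta^2+\sqrt s\,\delta\eta+\eta^2}{\xi^2},\ \ \frac{\sqrt s\,\delta\eta+\eta^2}{\mu^2},\ \ s\delta^2+\eta^2\Big\}.$$

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, if $\Psi\le c$, then with probability at least $1-2n^{-s}$ SPF recovers every admissible triple.*

**Theorem 4.2.** *There are absolute constants $C_1,C_2,c>0$ with the following property. Let $T\ge1$ and*
$$\sqrt{k/s}\le\xi\le\tfrac12,\quad s^{-1/2}\le\mu\le\tfrac12,\quad0\le\nu\le1,\quad m\ge2s,\quad n\ge(sT)^{C_1}.\tag{4.1}$$
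*Assume one of the following:*

* *(a) $\Psi\ge\log^{20}n$;*
* *(b) $\eta\ge C_2\,\xi\mu$ and $m\le s^{3/2}/\log^6n$.*

*Then with probability at least $1-n^{-c}$ there is an admissible triple $(u,v,z)$ such that, during the initialization and the first $T$ passes of HTP in total, no estimate of $u$ meets $\operatorname{supp}u$ and no estimate of $v$ meets $\operatorname{supp}v$. In particular, every iterate computed in this time satisfies $\|X_t-uv^*\|_F\ge\|uv^*\|_F$.*

For $\nu=0$ we have $\kappa\delta^2\le\Psi\le2\kappa\delta^2$, with $\kappa$ as in (1.1). Hence $m\ge C\kappa s\log n$ measurements suffice. Under (4.1), $m\le\kappa s/\log^{19}n$ measurements do not. The following special cases illustrate the theorems. All statements of necessity assume (4.1).

* **Peaky signals.** Let $k=1$ and $\xi\mu\ge s^{-1/4}\log^4n$. By Theorems 4.1 and 4.2(b), the noiseless threshold is
$$m\asymp\frac{s\log n}{\xi^2\mu^2},$$
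up to absolute constants. For $\xi=\mu$, the factor $\mu^{-8}$ of [7] can thus be lowered to $\mu^{-4}$ and no further. For $m$ between a large multiple of this threshold and $s^{3/2}/\log^6n$, noise levels $\nu\le c\,\xi\mu$ are tolerated and levels $\nu\ge C_2\xi\mu$ are not. Theorem 3.1 requires $\nu\le c\,\xi^2\mu^2$.

* **Signals with multiple large entries.** For constant $\xi$ and $\mu$ we have $\kappa\asymp\sqrt k$, whereas $\kappa_0\asymp k$. The example discussed in [7] has $k\asymp\sqrt s$, $\xi\asymp1$ and $\mu\asymp s^{-1/8}$. Its rate $s^{3/2}$ is sharp up to logarithms, and it remains valid with no peakiness assumption on $v$.

* **Noise and measurements.** Let $k=1$, $\xi=1/2$ and $\mu=s^{-1/2}$, and let $\nu$ be below a small constant. Then the threshold is $s^{3/2}+\nu^2s^2$ up to logarithms.

* **Arbitrary sparse signals.** For $k=1$ and $\xi=\mu=s^{-1/2}$ we have $\kappa=s$. The rate $s^2$ of [8, Proposition III.2] is therefore sharp for this algorithm, up to logarithms.

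**Remark 4.3.** Recovery in the sense of Section 3 takes $O(s\log(1/\varepsilon))$ passes, while $T$ may be as large as $n^{1/C_1}/s$. Theorem 4.2 makes no claim about what happens after $T$ passes. We have not optimized $C_1$ or the powers of $\log n$.

## 5 Proofs

We freely use Gaussian concentration, standard bounds for covering numbers and singular values of Gaussian matrices, and the inequalities of Chernoff and Hoeffding; see [13].

### 5.1 Technical tools

In Sections 5.1 and 5.2 we assume that $\eta$ is below a small absolute constant, which is no restriction since $\Psi\ge\eta^2$. We normalize $\|u\|=\|v\|=1$.

The next lemma collects Theorems III.7 and III.9 and Lemmas A.2 and A.3 of [8]; see also [7, Section 5.1 and Appendix A].

**Lemma 5.1.** *With probability at least $1-n^{-s}$ the following statements hold, where $\delta_0=C\delta$.*

1. *We have $\big|\|\mathcal A(X)\|^2-\|X\|_F^2\big|\le\delta_0\|X\|_F^2$ whenever $X$ has rank at most two and at most $3s$ nonzero rows and columns.*
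2. *For every admissible triple and $|I|,|J|\le s$, we have $\|(\mathcal A^*(b)-uv^*)_{I,J}\|\le\delta_0+(1+\delta_0)\nu$.*
3. *Suppose $\omega\in[0,\pi/2)$ satisfies $\sin\omega\ge5\,(\delta_0\tan\omega+(1+\delta_0)\nu\sec\omega)$. Then Algorithm 2.1 recovers an admissible triple from any $v_0$ with $\angle(v_0,v)<\omega$.*

**Lemma 5.2.** *There is an absolute constant $C_0$ such that, on the event of Lemma 5.1, SPF recovers every admissible triple with $\|u_{\widehat J_1}\|\|v_{\widehat J_2}\|\ge C_0\eta$.*

*Proof.* By part 2 and the definition of $v_0$,
$$|v^*v_0|\ge\|u_{\widehat J_1}\|\,|v^*v_0|\ge\|u_{\widehat J_1}\|\|v_{\widehat J_2}\|-2\big(\delta_0+(1+\delta_0)\nu\big)>10(\delta_0+\nu)$$
if $C_0$ is large. The angle with $\cos\omega=10(\delta_0+\nu)\le1/2$ satisfies the hypothesis of part 3. ∎

To go beyond the restricted isometry property, we control the scores directly. For $|I|,|J|\le s$ consider the seminorms
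$$f_I(Z)=\Big(\sum_{i\in I}\|Z_{i,:}\|_{[s]}^2\Big)^{1/2},\qquad f_{I,J}(Z)=\|Z_{I,J}\|_F.\tag{5.1}$$
For a seminorm $f\le\|\cdot\|_F$ put $\bar f(Z)=(\mathbb Ef(Z+W)^2)^{1/2}$, where $W$ is standard Gaussian. The function $\bar f$ is $1$-Lipschitz and is unchanged when $Z$ is multiplied by a phase.

The following lemma is a complex, shifted version of an inequality of Schechtman [12]. It is proved in Appendix A.

**Lemma 5.3.** *Let $\Gamma\colon\mathbb C^m\to\mathbb C^{n\times n}$ be a standard Gaussian linear map and $f\le\|\cdot\|_F$ a seminorm. Let $\|X\|_F=\|y_0\|=1$, $0<\theta\le1$ and $t\ge1$. With probability at least $1-Cme^{-t^2}$,*
$$|f(\alpha X+\Gamma y)-\bar f(\alpha X)|\le C(t+\theta\sqrt m)$$
*for all complex $|\alpha|\le2\sqrt m$ and all unit vectors $y$ with $\|y-y_0\|\le\theta$.*

**Lemma 5.4.** *With probability at least $1-2n^{-s}$, the event of Lemma 5.1 occurs and every admissible triple has the following property. There is $\alpha\ge\sqrt m/2$ such that*
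$$|f(Y)-\bar f(\alpha uv^*)|\le C\sqrt m\,\eta\quad\text{for all seminorms }f\text{ in (5.1).}$$

*Proof.* Approximate $u$ and $v$ within $m^{-1/2}$ by unit vectors on the same $s$ coordinates. This gives a net of at most $(9mn)^{2s}$ matrices $X$ with $\|X\|_F=1$.

Fix $X$ in the net. Let $b_0=\mathcal A(X)$, and let $g$ be a copy of $b_0$ independent of $\mathcal A$. Then
$$\widetilde{\mathcal A}(Z)=\mathcal A(Z)-\operatorname{trace}(X^*Z)(b_0-g)$$
is a Gaussian operator independent of $b_0$, and
$$\mathcal A^*(y)=\big((b_0-g)^*y\big)X+\widetilde{\mathcal A}^*(y).\tag{5.2}$$
Except with probability $Ce^{-cm}$, both $\|b_0\|$ and $\|g\|$ lie in $[0.9,1.1]$, and $|g^*\hat b_0|\le0.1$. In that case $|(b_0-g)^*y|\in[1/2,2]$ whenever $\|y-\hat b_0\|\le0.1$.

Conditionally on $b_0$, apply Lemma 5.3 with $\Gamma=\sqrt m\widetilde{\mathcal A}^*$, $y_0=\hat b_0$, $\theta=C\eta$ and $t=C\sqrt m\,\delta$. There are at most $2(n+1)^{2s}$ seminorms. A union bound over them and over the net leaves a failure probability of at most $n^{-s}$.

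Now let $X$ approximate $uv^*$. Lemma 5.1 gives $\|b-b_0\|\le2\nu+4/\sqrt m$, so $\|\hat b-\hat b_0\|\le C\eta$. Taking $y=\hat b$ in (5.2) proves the claim with $X$ in place of $uv^*$. Replacing $X$ by $uv^*$ changes $\bar f$ by at most $4\le C\sqrt m\,\eta$. ∎

### 5.2 Proof of the recovery guarantee

**Lemma 5.5.** *On the event of Lemma 5.4, let $I\subset\operatorname{supp}u\setminus\widehat J_1$, $J\subset\operatorname{supp}v\setminus\widehat J_2$ and $l\in[s]$. Then*
$$\|u_I\|^2\|v\|_{[l]}^2\le C\Big(\frac{|I|\,l}s\delta^2+\sqrt{|I|}\,\delta\eta+\eta^2\Big),\tag{5.3}$$
$$\|u_{\widehat J_1}\|^2\|v_J\|^2\le C\big(\sqrt{|J|}\,\delta\eta+\eta^2\big).\tag{5.4}$$

*Proof.* Let $g\in\mathbb C^n$ be standard Gaussian and put $q=\mathbb E\|g\|_{[s]}^2$. Since $\mathbb E\|g\|_\infty^2\le\log(en)$, we have $q\le s\log(en)$.

Given $x\in\mathbb C^n$, let $\Lambda$ index its $l$ largest entries, and let $\Lambda'$ index the $s-l$ largest entries of $g$ outside $\Lambda$. Then $\|g_{\Lambda'}\|^2\ge\|g\|_{[s]}^2-l\|g\|_\infty^2$. The set $\Lambda'$ is independent of the phases of $g$, so the cross terms in $\|(x+g)_{\Lambda\cup\Lambda'}\|^2$ have mean zero. Hence
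$$\mathbb E\|x+g\|_{[s]}^2\ge\|x\|_{[l]}^2+q-l\log(en).$$

Because $|\widehat J_1|=s$, there is $I'\subset\widehat J_1\setminus\operatorname{supp}u$ with $|I'|=|I|$. The selection rule gives $f_I(Y)\le f_{I'}(Y)$. By Lemma 5.4,
$$|I|q+\alpha^2\|u_I\|^2\|v\|_{[l]}^2-|I|\,l\log(en)\le\bar f_I(\alpha uv^*)^2\le\big(\sqrt{|I|q}+C\sqrt m\,\eta\big)^2.$$
Expanding the square proves (5.3).

In the same way, choose $J'\subset\widehat J_2\setminus\operatorname{supp}v$ with $|J'|=|J|$. From $f_{\widehat J_1,J}(Y)\le f_{\widehat J_1,J'}(Y)$ we obtain
$$s|J|+\alpha^2\|u_{\widehat J_1}\|^2\|v_J\|^2\le\big(\sqrt{s|J|}+C\sqrt m\,\eta\big)^2,$$
which proves (5.4). ∎

*Proof of Theorem 4.1.* Suppose first that one of the first three terms of $\Psi$ is at most $c$. Let $I$ index those of the $k$ largest entries of $u$ that are nonzero and lie outside $\widehat J_1$. Apply (5.3) with $l=1$ for the first term, and with $l=s$ for the other two. In each case $\|u_I\|^2\le\xi^2/2$ if $c$ is small. Thus $\|u_{\widehat J_1}\|^2\ge\xi^2/2$.

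For the first two terms we have $\eta^2\le c\,\xi^2\mu^2$. Then (5.4) with $|J|=1$ shows that the largest entry of $v$ belongs to $\widehat J_2$. For the third term, (5.4) with $J=\operatorname{supp}v\setminus\widehat J_2$ gives $\|v_{\widehat J_2}\|^2\ge1/2$. In all three cases
$$\|u_{\widehat J_1}\|^2\|v_{\widehat J_2}\|^2\ge\eta^2/(4c),$$
and Lemma 5.2 applies.

Every admissible triple is also admissible for $(k,\xi)=(s,1)$. With these parameters the first term becomes the fourth, and the third is at most twice the fifth. This covers the remaining cases. ∎

### 5.3 Construction of the counterexample

From now on we assume (4.1) and put $L=\log n$. We deduce Theorem 4.2 from the following proposition. The number $B$ measures, up to logarithms, how much squared Frobenius norm we can spend on modifying $Y$.

**Proposition 5.6.** *Let $s\ge L^{12}$, and let either $B=s$ or $B=\nu^2m\ge sL^{12}$. Assume*
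$$m\le L^{-6}s^2,\qquad m\mu^2\le L^{-6}s\sqrt B,\tag{5.5}$$
*and one of the following:*

* *(I) $m\xi^2\le L^{-6}ks$ and $m\xi^2\mu^2\le L^{-6}\sqrt{ksB}$;*
* *(II) $m\xi^2\le L^{-6}s\sqrt B$ and $\xi\mu\le\eta/200$.*

*Then the conclusion of Theorem 4.2 holds.*

In case (I) we keep all rows of the signal out of $\widehat J_1$. In case (II) one row may be found, but all columns of the signal will be missed.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $C(sT)^Cn^{-c}$, where the constants do not depend on $C_1$. We choose $C_1$ large at the end. Since $s\ge4$, this also makes $n$ large. Terms $o(1)$ tend to zero uniformly as $n\to\infty$.

The law of $\mathcal A$ and the signal class are invariant under permutations of rows and of columns. We may therefore assume that ties are broken by independent uniformly random orderings of the rows and columns.

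**The basic signal.** In case (II) replace $k$ by $1$, which only shrinks the signal class. Let $S=[s]$ and define vectors supported on $S$ by
$$v_1=\mu,\quad v_j=\sqrt{\frac{1-\mu^2}{s-1}}\ \ (j>1),\qquad u^0_i=\frac\xi{\sqrt k}\ \ (i\le k),\quad u_i^0=\frac1{2\sqrt s}\ \ (i>k).$$
Subscripts on $u$ and $v$ now denote coordinates, except in $v_0$. We have $\|v\|=1$, $v_j\le s^{-1/2}$ for $j>1$, and $\|u^0\|^2\le1/2$. Put $h_i=\mathcal A(e_iv^*)$.

In case (I), set $u^1=u^0$, $z^1=0$ and $P=\mathrm{Id}$.

**Removing the largest entry in case (II).** Let $P$ be the orthogonal projection onto $a_{11}^\perp$, and let $\alpha_i=\hat a_{11}^*h_i$. Call a row $i\ge2$ *aligned* if $m|\alpha_i|^2\ge L/2$. Rows are aligned independently with probability $n^{-1/2}$.

We may assume that rows $2,\dots,s$ are aligned, by a planting argument in the spirit of [1]. Choose $s-1$ rows uniformly from $\{2,\dots,n\}$ and condition them to be aligned. The resulting law of $\mathcal A$ has density $\binom{N_1}{s-1}/\mathbb E\binom{N_1}{s-1}$, where $N_1$ counts the aligned rows. Under the original law, $N_1=(1+O(n^{-1/5}))\sqrt n$ except with probability $2\exp(-cn^{1/10})$. Thus the two laws are within $O(sn^{-1/5})$ in total variation. By permutation invariance we may take the chosen rows to be $2,\dots,s$. This conditioning affects only the entries in $S\times S$.

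Given $a_{11}$, the variables $\alpha_2,\dots,\alpha_s$ are independent with uniform phases, and w.h.p. $L/2\le m|\alpha_i|^2\le2L$. Also $\alpha_1=\mu\|a_{11}\|+O(\sqrt{L/m})$ w.h.p. By Hoeffding's inequality, $\beta=\sum_iu^0_i\alpha_i$ satisfies w.h.p.
$$|\beta|\le2\xi\mu+CL/\sqrt m\le3\eta/200.$$
We cancel $\beta$ with the noise or with the signal:

* If $\nu\ge\delta$, set $u^1=u^0$ and $z^1=-\beta\hat a_{11}$.
* If $\nu<\delta$, set $z^1=0$, $u^1_1=u^0_1$ and $u_i^1=u_i^0-\beta/((s-1)\alpha_i)$ for $2\le i\le s$.

**A first observation vector.** In all cases we now have
$$b_0:=\mathcal A(u^1v^*)+z^1=\sum_{i\in S}u_i^1Ph_i.$$
W.h.p. $\|z^1\|\le\nu/20$ and $|u_i^1-u_i^0|\le0.1/\sqrt s$ for all $i$.

In case (II), condition on $a_{11}$ and the $\alpha_i$, which fixes $u^1$. In both cases the $Ph_i$ are then independent centred Gaussian vectors whose covariances are multiples of $P$ between $\frac3{4m}P$ and $\frac1mP$. Since $k\le s/4$ and $u_i^0\ge1/(2\sqrt s)$, w.h.p.
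$$0.3\le\|b_0\|\le1,\qquad|h_i^*b_0|\le2|u_i^1|+C\sqrt{L/m}\le C\sqrt L\,u_i^0\quad(i\in S).\tag{5.6}$$
Since $m\ge2s$, the matrix with columns $Ph_{k+1},\dots,Ph_s$ has smallest singular value at least $c$ w.h.p. The same then holds without $P$.

Let $\mathcal H$ be the $\sigma$-field generated by $h_1,\dots,h_s$ and, in case (II), by $a_{11}$.

**The desired modification.** Let $H=S$ in case (I), and $H=S\setminus\{1\}$ in case (II). These are the rows to be hidden. In case (II) with $B>s$, we also use the decoy rows $D_0=\{s+1,\dots,s+\lfloor s/2\rfloor\}$. Otherwise $D_0=\emptyset$. Put
$$R_0=S\cup D_0,\qquad\Omega=(R_0\times[n])\setminus(S\times S).$$
Given $\mathcal H$, the array $Y^0_{ij}=\sqrt m\,a_{ij}^*\hat b_0$, $(i,j)\in\Omega$, is standard Gaussian.

Let $p=8s/n$ and $\tau=\log(1/p)\ge L/2$. For $i\in R_0$ and $j>s$, call $(i,j)$ *marked* if $|Y^0_{ij}|^2>\tau$. This happens with probability $p$. Define
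$$\sigma_i=-\frac{L^2m\mu^2(u_i^0)^2}s\ \ (i\in H),\qquad\sigma_i=\frac{L^2}{\sqrt s}\ \ (i\in D_0),\qquad\gamma=\frac{L^2m\xi^2}{s^2},$$
with $\sigma_1=0$ in case (II). Let
$$\Phi_{ij}=\begin{cases}\sigma_iY^0_{ij}/|Y^0_{ij}|&\text{if }i\in R_0\text{ and }(i,j)\text{ is marked},\\-\gamma Y^0_{ij}&\text{if }(i,j)\in D_0\times S,\\0&\text{otherwise.}\end{cases}$$
Adding $\Phi$ lowers the scores in $H$, raises those in $D_0$, and shortens the columns in $S$.

The hypotheses give $m(u_i^0)^2\le L^{-6}s$ for $i\in H$, and $|\sigma_i|,\gamma\le L^{-4}$. They also give
$$\mathbb E\|\Phi\|_F^2\le8s\sum_i\sigma_i^2+\gamma^2s|D_0|\le CL^{-8}B.\tag{5.7}$$
Indeed, the rows $k<i\le s$ contribute at most $L^4(m\mu^2/s)^2$. In case (I), the rows $i\le k$ contribute $8L^4(m\xi^2\mu^2)^2/(ks)$. The decoys, if present, contribute at most $4sL^4+L^4(m\xi^2/s)^2$.

**Realizing the modification.** Let $V=\operatorname{span}\{h_{k+1},\dots,h_s\}$ if $B=s$, and $V=\mathbb C^m$ otherwise. Put
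$$V_0=\{x\in V:Px=x,\ x\perp b_0\},\qquad d=\dim V_0\ge\dim V-2\ge s/2.$$
Define $\theta\in[0,\pi/2)$ by $d\sin^2\theta=\mathbb E\|\Phi\|_F^2$. By (5.7), $\theta\le CL^{-4}$, and $\theta\le CL^{-4}\nu$ if $B>s$.

Let $y$ be the normalized projection of $\mathcal A(\Phi)$ onto $V_0$. On the event $\Phi=0$, which has probability at most $e^{-s}$, draw $y$ uniformly from the unit sphere of $V_0$ instead. Our observation is
$$b=b_0+\|b_0\|\tan\theta\;y,\qquad\text{so that}\qquad\hat b=\cos\theta\;\hat b_0+\sin\theta\;y.$$
It does not depend on the rows of $\mathcal A$ outside $R_0$.

**Lemma 5.7.** *There is an array $N$ on $\Omega$ that is standard Gaussian given $\mathcal H$ and $Y^0$, such that w.h.p. the following hold.*

1. *$b=\mathcal A(uv^*)+z$ for an admissible triple with $\operatorname{supp}u\subset S$.*
2. *On $\Omega$ we have $Y=Z+\lambda\Phi$, where $Z=\cos\theta\,Y^0+\sin\theta\,N$ and $\lambda=1+o(1)$ is a complex number.*
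3. *For $i,j\in S$ we have $|Y_{ij}|^2\le CLm(u_i^0v_j)^2+L/8$. In case (II), $Y_{11}=0$.*

*Proof.* If $B=s$, the singular value bound gives $b-b_0=\mathcal A(wv^*)$, with $w$ supported on $S\setminus[k]$ and $\|w\|=o(1)$. Take $u=u^1+w$ and $z=z^1$. If $B>s$, take $u=u^1$ and $z=z^1+b-b_0$. In both cases $\|u\|\le1$, and the first $k$ entries of $u$ have norm $\xi$. Moreover $\|z\|\le\nu/10$ and $\|\mathcal A(uv^*)\|\ge\|b_0\|-\|z\|\ge0.2$. This proves part 1.

Part 2 is one step of Gaussian conditioning, as used in [2]. Condition on $\mathcal H$ and $Y^0$, and put $\phi=\Phi/\|\Phi\|_F$. Since $V_0\perp b_0$, the map
$$\Gamma\colon V_0\to\mathbb C^\Omega,\qquad(\Gamma x)_{ij}=\sqrt m\,a_{ij}^*x,$$
is standard Gaussian. We have $y=\Gamma^*\phi/\|\Gamma^*\phi\|$, so $y$ is uniform on the unit sphere of $V_0$. The component of $\Gamma$ orthogonal to $\phi$ is independent of $\Gamma^*\phi$. Therefore, with an independent $\zeta\sim\mathcal{CN}(0,1)$, the array
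$$N=\Gamma y-\big(\|\Gamma^*\phi\|-\zeta\big)\phi$$
is standard Gaussian. (If $\Phi=0$, take $N=\Gamma y$.) This gives the stated identity with
$$\lambda=\sin\theta\,\big(\|\Gamma^*\phi\|-\zeta\big)/\|\Phi\|_F.$$
W.h.p. $\|\Gamma^*\phi\|-\zeta=(1+o(1))\sqrt d$. The number of marks in each row of $R_0$, and $\|Y^0_{D_0,S}\|_F^2$, are w.h.p. within a factor $1+o(1)$ of their means. The same then holds for $\|\Phi\|_F^2$, so $\lambda=1+o(1)$.

For part 3, note that $P\hat b=\hat b$. In case (II) this gives $Y_{11}=0$. For the remaining entries in $S\times S$, Gaussian regression yields
$$Pa_{ij}=c_{ij}Ph_i+g_{ij}.$$
Here $c_{ij}=v_j$, except that $c_{1j}=v_j/(1-\mu^2)$ in case (II). Given $\mathcal H$, the vector $g_{ij}$ is centred Gaussian with covariance at most $\mathrm{Id}/m$, and is independent of $b$. Hence w.h.p. $m|g_{ij}^*\hat b|^2\le L/16$ for all these entries. Since $y$ is uniform, w.h.p. $|h_i^*y|\le C\sqrt{L/s}$. Together with (5.6) this gives $|h_i^*\hat b|\le C\sqrt L\,u_i^0$, and part 3 follows. ∎

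### 5.4 Proof of the lower bound

Call the rows $i\notin R_0$ *outer*. In these rows set $Y^0=Z=Y$, and call any entry with $|Y_{ij}|^2>\tau$ marked. The outer rows of $Y$ are standard Gaussian and independent of everything constructed in Section 5.3.

W.h.p. all entries of $Y^0$, $N$ and $Z$ have modulus at most $2\sqrt L$. Then corresponding entries of $Y^0$, $Z$ and $Y$ differ by $O(L^{-7/2})$. By Chernoff's inequality, w.h.p. every row has at most $10s$ marks, and at least $s$ entries with $j>s$ and $|Y^0_{ij}|^2>\tau+1$. Consequently the $s$ largest entries of $Y_{i,>s}$, and those of $Z_{i,>s}$, are marked and have squared modulus above $\tau$.

**Lemma 5.8.** *W.h.p. $\widehat J_1\cap H=\emptyset$ and $D_0\subset\widehat J_1$.*

*Proof.* For a marked entry in a row $i\in R_0$, Lemma 5.7 gives
$$|Y_{ij}|^2-|Z_{ij}|^2=(2+o(1))\,\sigma_i|Y^0_{ij}|.$$
This has the sign of $\sigma_i$ and modulus at least $|\sigma_i|$.

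Let $i\in H$. Part 3 of Lemma 5.7 gives $|Y_{ij}|^2<\tau$ for $2\le j\le s$, and $|Y_{i1}|^2\le s|\sigma_i|+\tau$. If $Y_{i1}$ counts towards the score, it displaces an entry of squared modulus above $\tau$. Thus
$$\|Y_{i,:}\|_{[s]}^2\le\|Y_{i,>s}\|_{[s]}^2+s|\sigma_i|\le\|Z_{i,>s}\|_{[s]}^2.$$
The last quantity is independent of the outer rows of $Y$ and stochastically dominated by their squared scores. By exchangeability, the probability that fewer than $s$ of these exceed it is at most $s/(n-2s)$. A union bound over $H$ proves the first claim.

Let $i\in D_0$. W.h.p. the $s$ largest entries of $Z_{i,:}$ avoid $S$, and then
$$\|Y_{i,:}\|_{[s]}^2\ge\|Z_{i,:}\|_{[s]}^2+L^2\sqrt s.$$
W.h.p. all the norms $\|Z_{i',:}\|_{[s]}$ with $i'\notin S$ lie within $2\sqrt L$ of their common mean and are at most $2\sqrt{sL}$. Their squares then differ by at most $16L\sqrt s$. So every decoy outscores every outer row, and hence every row in $H$. Since $|D_0|+1\le s$, the second claim follows. ∎

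Rank the outer rows by the $[s]$-norm of their marked entries, breaking ties by index. W.h.p. this norm equals the score in every outer row. For $D\subset R_0$, let $I_D$ consist of $D$ and the first $s-|D|$ outer rows. By Lemma 5.8, w.h.p. $\widehat J_1=I_D$, where $D=D_0$ or, in case (II), $D=D_0\cup\{1\}$.

We treat each of these two deterministic choices separately and take a union bound. Fix $D$, and put
$$I=I_D,\qquad R=R_0\cup I,\qquad Q=S\cup\{j:(i,j)\text{ is marked for some }i\in R\}.$$
Then $|R|\le3s$, and w.h.p. $|Q|\le31s^2$.

Reveal the operator in the following order.

1. The entries in $R_0\times S$. These determine $b_0$.
2. The marks and the marked entries in the rows of $R_0$. These determine $b$. (If $\Phi=0$, also reveal $y$.)
3. The marks and the marked entries in the outer rows. These determine $I$, $R$ and $Q$.
4. All remaining entries outside $R\times Q^c$.

Call the resulting $\sigma$-field $\mathcal G$. Given $\mathcal G$, the entries in $R\times Q^c$ are independent Gaussian vectors, each conditioned to be unmarked.

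Independently with probability $p$, replace each of them by a fresh Gaussian vector conditioned to be marked. The resulting vectors $a'_{ij}$ are independent $\mathcal{CN}(0,\mathrm{Id}/m)$ given $\mathcal G$. Let $Q'$ be the set of columns containing a replacement. W.h.p. $|Q'|\le Cs^2$, and no column contains two replacements.

Put $Y'_{ij}=\sqrt m\,(a'_{ij})^*\hat b$. Let $J\subset Q^c$ index the $s$ longest columns of $Y'_{I,Q^c}$, and set $M=Y'_{I,J}$.

**Lemma 5.9.** *W.h.p. $J$ is disjoint from $Q\cup Q'$ and indexes the $s$ longest columns of $Y_{I,[n]}$. Moreover, w.h.p. all columns of $M$ have squared norm at least $s+\sqrt{sL}$, and $\|M\|\le3\sqrt s$.*

*Proof.* For a standard Gaussian $g\in\mathbb C^s$ we have
$$\mathbb P\big(\|g\|^2\ge s+\tfrac12\sqrt{sL}\big)\le n^{-1/10},\qquad\mathbb P\big(\|g\|^2\ge s+\sqrt{sL}\big)\ge n^{-2/3}.\tag{5.8}$$
The first bound is Chernoff's. For the second, Stirling's formula shows that the density of $\|g\|^2$ at $s+x$ is at least $cs^{-1/2}e^{-x^2/(2s)}$ for $0\le x\le s$. Integrate this over $[\sqrt{sL},\sqrt{sL}+\sqrt s]$.

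By the second bound, w.h.p. at least $s$ columns of $Y'_{I,Q^c}$ have squared norm at least $s+\sqrt{sL}$. We show that no column in $Q\cup Q'$ reaches this level.

*Columns in $Q'$.* Conditioning at most $s$ entries to be unmarked increases probabilities by a factor of at most $(1-p)^{-s}\le2$. Condition on $\mathcal G$ and $Q'$. By (5.8), w.h.p. $\|Y_{I,j}\|^2\le s+\frac12\sqrt{sL}$ for all $j\in Q'$. The single replacement adds at most $4L$, since w.h.p. all $|Y'_{ij}|^2\le4L$. Thus these columns are below the level in both $Y$ and $Y'$.

*Columns in $Q$.* Given $I$ and the number of marks in each row, the sets of marked positions are independent and uniform among the eligible positions. So w.h.p. no column has two marks in the rows of $R$.

Now condition only on $\mathcal H$, the marks, and the marked values of $Y^0$. This fixes $I$ and $Q$. The remaining pairs $(Y^0_{ij},Z_{ij})$ are independent, each conditioned at most on being unmarked. By (5.8) again, w.h.p. for every $j\in Q$ the sum of $|Z_{ij}|^2$ over the unmarked $(i,j)\notin S\times S$ with $i\in I$ is at most $s+\frac12\sqrt{sL}$. A marked entry of $Y$ adds at most $5L$.

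This settles the columns in $Q\setminus S$, and those in $S$ in case (I). In case (II), a column $j\in S$ may also contain $Y_{1j}$. By Lemma 5.7,
$$|Y_{1j}|^2\le CLm\xi^2/s+L/8.$$
If $B=s$, this is at most $\sqrt s$ by (II). If $B>s$, then w.h.p. $\|Y^0_{D_0,j}\|^2=(1+o(1))s/2$ for all $j\in S$. Hence
$$\|Y_{D_0,j}\|^2=\|Z_{D_0,j}-\lambda\gamma Y^0_{D_0,j}\|^2=\|Z_{D_0,j}\|^2-(1+o(1))\gamma s.$$
The reduction $\gamma s=L^2m\xi^2/s$ absorbs the term $CLm\xi^2/s$. In either case the column stays below the level.

*The norm of $M$.* W.h.p. its columns have norm at most $\sqrt{2s}$. They were selected by their norms, so their directions are independent and uniform. An $s\times s$ matrix with independent uniform unit columns is a Gaussian matrix with normalized columns, and has norm at most $2+o(1)$ w.h.p. This gives $\|M\|\le3\sqrt s$. ∎

It remains to follow the iterations. As in leave-one-out analyses [9], we compare them with a run that does not see part of the operator.

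*Proof of Proposition 5.6.* Let $v_0'$ be a leading right singular vector of $M$, chosen as a function of $M^*M$ and placed on $J$. On the event $\widehat J_1=I$, Lemma 5.9 shows that w.h.p. $v_0'$ equals $v_0$ up to a phase. The phase does not affect which indices are selected.

The *reduced run* is Algorithm 2.1, started at $v_0'$, with the rows in $R$ deleted from $\mathcal A$ and with $b$ unchanged. We consider its first $T$ passes. For a unit $s$-sparse vector $w$ and a unit vector $r\in\mathbb C^m$, put
$$\psi_i(w,r)=\sqrt m\,\big(F(w)^*r\big)_i=\sqrt m\sum_jw_ja_{ij}^*r.$$

*Claim 1. W.h.p. all estimates of $v$ in the reduced run are supported outside $Q\cup Q'$.*

Condition on $b$, $I$, the rows of $\mathcal A$ in $R$, and $a'$. This fixes $Q$, $Q'$, $J$ and $v_0'$. The other rows are conditioned only through their ranking, so their law is invariant under column permutations. Hence all columns outside $J$ are equally likely to be selected. At most $sT$ columns are selected in total. The probability of selecting one in $(Q\cup Q')\setminus J$ is therefore at most $|Q\cup Q'|\,sT/(n-s)$. Lemma 5.9 completes the proof of the claim.

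*Claim 2. W.h.p., for all $w$ and $r$ simultaneously, at least $2s$ rows $i\notin R$ satisfy $|\psi_i(w,r)|>\sqrt L/2$.*

For fixed $w$ and $r$, the values $\psi_i$ in the outer rows are independent $\mathcal{CN}(0,1)$. Except with probability $e^{-c\sqrt n}$, at least $\sqrt n/4$ of them have squared modulus at least $L/2$. A $1/n$-net of pairs $(w,r)$ has at most $e^{CmL}$ points, and $mL\le s^2\le n^{1/4}$. So the bound holds on the whole net. W.h.p. all $\|a_{ij}\|\le2$, and then passing to the net changes $\psi_i$ by at most $4\sqrt{ms}/n=o(1)$. Removing the at most $s$ outer rows in $R$ proves the claim.

*Claim 3. W.h.p. the following holds in each pass of the reduced run that updates the estimate of $u$. If $w$ is the current normalized estimate of $v$ and $r$ is the normalized residual, then $|\psi_i(w,r)|\le\sqrt L/2$ for all $i\in R$.*

By Claim 1, it suffices to bound
$$\sqrt m\sum_{j\notin Q}w_j(a'_{ij})^*r=\mathbf 1_{\{i\in I\}}\,(\hat b^*r)\,(Mw_J)_i+\rho_i.\tag{5.9}$$
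The first term collects the components along $\hat b$ of the entries in $I\times J$, and $\rho_i$ is the remainder. Fix the orderings that break ties. The reduced run is then a function of $\mathcal G$, $J$ and $M^*M$.

Given $\mathcal G$, multiplying $Y'_{I,Q^c}$ from the left by a unitary matrix preserves its law and leaves $J$ and $M^*M$ unchanged. Thus, given $\mathcal G$, $J$ and $M^*M$, the vector $Mw_J$ is uniform on a sphere in $\mathbb C^s$ of radius at most $\|M\|$. If $\|M\|\le3\sqrt s$, the conditional probability that $|(Mw_J)_i|>\sqrt L/4$ is at most
$$\Big(1-\frac L{144s}\Big)^{s-1}\le n^{-1/200}.$$

Next condition on $\mathcal G$, $J$ and $M$. Then $\rho_i$ is a centred complex Gaussian variable of variance at most one, conditioned on one event: the columns $Y'_{I,j}$ with $j\in\operatorname{supp}w\setminus(J\cup Q)$ are shorter than all columns of $M$. When the latter have squared norm at least $s+\sqrt{sL}$, this event has probability at least $1-sn^{-1/10}\ge1/2$ by (5.8). So $|\rho_i|>\sqrt L/4$ has conditional probability at most $2n^{-1/16}$.

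Lemma 5.9 and a union bound over at most $3s$ rows and $T$ passes prove Claim 3.

We now show by induction over the passes that the actual run from $v_0'$ coincides with the reduced run. An update of the estimate of $v$ uses only the rows in the support of the current estimate of $u$. These lie outside $R$, so the two runs agree in such a pass.

In an update of the estimate of $u$, the current HTP vector vanishes on $R$. It also vanishes on at least $s$ of the rows provided by Claim 2. By Claim 3, these rows strictly beat every row in $R$ in the selection step. Hence no row in $R$ is selected, and the runs agree again.

Thus the estimates of $u$ avoid $R\supset\operatorname{supp}u$, and the estimates of $v$ avoid $Q\supset\operatorname{supp}v$. The total failure probability is at most $C(sT)^Cn^{-c}$, which is at most $n^{-c/2}$ for large $C_1$. ∎

*Proof of Theorem 4.2.* Under (b), the inequality $2s\le s^{3/2}L^{-6}$ gives $s\ge L^{12}$. Proposition 5.6 applies in case (II), with $B=s$ and $C_2=200$.

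Assume (a). If $m>n$, the last term of $\Psi$ would be bounded by a constant. Hence $m\le n$ and $m\delta^2\le2sL$. The last term is then at most $CsL$, which forces $s\ge L^{12}$.

Take $B=\nu^2m$ if $\nu^2m\ge sL^{12}$, and $B=s$ otherwise. Then
$$B\le m,\qquad B\le m\eta^2\le CL^{12}B,\qquad m\delta\eta\le CL^{12}\sqrt{sB}.$$
Every term of $\Psi$ is at least $L^{20}$. With $\epsilon=CL^{-8}$, this yields
$$m\xi^2\mu^2\le\epsilon(\sqrt{ksB}+B),\qquad m\xi^2\le\epsilon(ks+\mu^{-2}B),\qquad m\xi^2\le\epsilon(ks+s\sqrt B+B),$$
$$m\mu^2\le\epsilon(s\sqrt B+B),\qquad m\le\epsilon(s^2+B).$$
The fifth inequality and $B\le m$ give $m\le2\epsilon s^2$, and hence $B\le s\sqrt B$. Together with the fourth inequality this proves (5.5).

Suppose that $m\xi^2\le2\epsilon ks$. If $B\le ks$, the first inequality gives $m\xi^2\mu^2\le2\epsilon\sqrt{ksB}$. If $B>ks$, the same bound follows from $m\xi^2\mu^2\le2\epsilon ks$. So (I) holds.

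Suppose instead that $m\xi^2>2\epsilon ks$. The third inequality gives $m\xi^2\le4\epsilon s\sqrt B$. The second gives $\xi^2\mu^2\le2\epsilon B/m\le2\epsilon\eta^2$. So (II) holds. In both cases Proposition 5.6 completes the proof. ∎

## 6 Outlook

Several questions remain. Our lower bound needs $n$ to be a large power of $s$, and the threshold may be different when $n$ is close to $s$. We have not treated unequal sparsities, and the correct power of $\log n$ is open outside the peaky regime of Section 4. For a signal fixed before $\mathcal A$ is drawn, our construction is unavailable and fewer measurements may suffice.

Finally, the lower bound depends on the initialization. By Lemma 5.1, Algorithm 2.1 succeeds whenever $\eta\le c\mu$ if it is started at the coordinate vector of the largest entry of $v$. Within the range (4.1), a polynomial improvement of Theorem 4.1 requires a change to the algorithm, and the initialization is the natural place to make it.

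## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *Proc. FOCS*, 2008.

[2] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[3] J.-F. Cai, J. Li and J. You. Provable sample-efficient sparse phase retrieval initialized by truncated power method. arXiv:2210.14628.

[4] Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

[5] A. Cosse. Sparse recovery from quadratic equations, part II: hardness and incoherence. arXiv:2412.19341.

[6] H. Eisenmann, F. Krahmer, M. Pfeffer and A. Uschmajew. Riemannian thresholding methods for row-sparse and low-rank matrix recovery. arXiv:2103.02356.

[7] J. Geppert, F. Krahmer and D. Stöger. Sparse Power Factorization: Balancing peakiness and sample complexity. arXiv:1804.09097.

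[8] K. Lee, Y. Wu and Y. Bresler. Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. *IEEE Trans. Inform. Theory* 64, 2018. arXiv:1312.0525.

[9] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.

[10] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* 61, 2015.

[11] H. Rauhut. On the impossibility of uniform sparse reconstruction using greedy methods. *Sampl. Theory Signal Image Process.* 7, 2008.

[12] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200, 2006.

[13] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[14] M. Xu, J. Wang and Y. C. Eldar. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.

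## A Proof of Lemma 5.3

We begin with Schechtman's two-point argument [12]. Let $x,x'$ be unit vectors with $x^*x'$ real. Then $x+x'$ and $x-x'$ are orthogonal, so their images under $\Gamma$ are independent. Given $\Gamma(x+x')$, the difference
$$\Delta=f(\alpha X+\Gamma x)-f(\alpha X+\Gamma x')$$
is an odd, $1$-Lipschitz function of $\Gamma(x-x')$. Gaussian concentration gives
$$\mathbb P\big(|\Delta|>\lambda\|x-x'\|\big)\le2e^{-\lambda^2}\qquad(\lambda>0).\tag{A.1}$$

For $r\ge1$, let $\mathcal N_r$ be a $2^{-r}\theta$-net of the cap $\{y:\|y\|=1,\ \|y-y_0\|\le\theta\}$ with at most $(3\cdot2^r)^{2m}$ points. Put $\mathcal N_0=\{y_0\}$. Assign to each point of $\mathcal N_r$ a nearest point of $\mathcal N_{r-1}$ as its parent.

Starting from the root, multiply each point by a phase so that its inner product with its already modified parent is real and nonnegative. The distance to the parent remains at most $2^{1-r}\theta$, and (A.1) now applies to every edge of the tree.

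Let $\alpha$ range over a $1$-net of the disc $|\alpha|\le2\sqrt m$ with at most $Cm$ points. Use $\lambda=t+C\sqrt{mr}$ at level $r$. At the root, Gaussian concentration gives $|f(\alpha X+\Gamma y_0)-\bar f(\alpha X)|\le t+1$ except with probability $2e^{-t^2}$. By a union bound, with probability at least $1-Cme^{-t^2}$, every modified point $\tilde x$ satisfies
$$|f(\alpha X+\Gamma\tilde x)-\bar f(\alpha X)|\le t+1+\sum_{r\ge1}2^{1-r}\theta\big(t+C\sqrt{mr}\big)\le C(t+\theta\sqrt m).$$
Both terms on the left are $1$-Lipschitz in $\alpha$, so the estimate extends to the whole disc.

If $\tilde x=e^{\mathrm i\varphi}x$, then $f(\alpha X+\Gamma x)=f(e^{\mathrm i\varphi}\alpha X+\Gamma\tilde x)$ and $\bar f(\alpha X)=\bar f(e^{\mathrm i\varphi}\alpha X)$. The estimate therefore holds for the original net points as well. These are dense in the cap, and the lemma follows by continuity. ∎
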